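# Polylogarithmic approximation of robust matroid and covering problems with knapsack uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider min max robust combinatorial optimization with $n$ items, non-negative nominal costs, and an uncertainty polytope described by upper bounds and $s$ knapsack constraints with non-negative coefficients. The known exact algorithm is exponential in $s$. We let $s$ be part of the input and show that a greedy algorithm, which examines one constraint at a time, approximates the robust base problem of any matroid of rank $r$ within $\frac12\ln^2 r+O(\log r)$. The bound extends, up to a constant factor, to submodular covering problems, and it improves to $O(\log p)$ for the selection of $p$ items. Under the randomized Exponential Time Hypothesis, both ratios are optimal up to factors $(\log\log n)^{O(1)}$. Under that hypothesis, the approximation threshold is therefore $(\log n)^{2-o(1)}$ for robust spanning trees and $(\log n)^{1-o(1)}$ for robust selection.

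*Keywords:* robust optimization, knapsack uncertainty, matroids, approximation algorithms, hardness of approximation

## 1. Introduction

A robust optimization problem asks for a solution whose worst cost over a set of scenarios is as small as possible [1]. For combinatorial problems, the difficulty of this task depends heavily on how the scenarios are described [2]. Let $N$ be a set of $n$ items and let $\mathcal X\subseteq\{0,1\}^n$ contain the solutions of a nominal problem $CO$. Given nominal costs $c\in\mathbb Q^n_+$ and deviations $d\in\mathbb Q^n_+$, we are interested in

$$CO_d(\mathcal U_{knap})\qquad \min_{x\in\mathcal X}\ \max_{\xi\in\mathcal U_{knap}}\ \sum_{i\in N}(c_i+d_i\xi_i)x_i,$$

where

$$\mathcal U_{knap}:=\Big\{\xi\in\mathbb R^n:\ \sum_{i\in N}a_{ji}\xi_i\le b_j,\ j\in S,\quad 0\le\xi\le\overline\xi\Big\}.$$

Here $a$, $b$ and $\overline\xi$ are non-negative and rational, and $s=|S|\geq 1$. Bertsimas and Sim [3] reduced the case of one constraint with unit coefficients and bounds to $n+1$ nominal problems. Poss [4] treated the general case.

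**Theorem 1** ([4])**.** *An optimal solution to $CO_d(\mathcal U_{knap})$ can be obtained from $O(s^sn^s)$ linear systems of order $s$ and as many nominal problems.*

When $s$ is part of the input, the robust spanning tree, shortest path and assignment problems are $\mathcal{NP}$-hard [4]. This is nevertheless the natural regime for many models. A multi-period model has constraints for each period [5], and the hose model has a constraint for each terminal [6]. Moreover, every down-monotone polytope in $\mathbb R^n_+$ has the form $\mathcal U_{knap}$. One would therefore like to know how well the problem can be approximated without any bound on $s$.

Two guarantees are elementary. Summing the normalized constraints into one gives ratio $s$, and pricing each item at its own worst case gives a ratio equal to the largest cardinality of a solution. We know of no earlier polylogarithmic ratio, even for the *selection* problem, in which any $p$ items are feasible.

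Better results exist for disjoint constraints, a case studied by Goerigk and Lendl [7]. That case contains the minimum label spanning tree problem, whose approximation threshold is logarithmic [8, 9]. Polylogarithmic ratios are also known for spanning trees with an explicit list of scenarios [10], but $\mathcal U_{knap}$ can have exponentially many vertices. Elbassioni [11] gives black-box reductions for convex uncertainty based on linear relaxations. The algorithms of [12, 13] allow several knapsack constraints, but they address two-stage problems with uncertain demands. Finally, robust selection contains, by duality, the covering linear programs with violations of [14], which arise from sampled chance constraints.

**Our contributions.** Section 2 gives an approximation algorithm for matroid bases and submodular covering problems whose ratio does not depend on $s$. Section 3 removes one logarithm for selection. Section 4, the main technical part, proves nearly matching lower bounds under the randomized Exponential Time Hypothesis (ETH). The results are summarized below, where $r\le n$ is the rank and $\kappa$ is an absolute constant.

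| Nominal problem | Ratio in polynomial time | Ratio excluded under randomized ETH |
|---|---|---|
| Selection of $p$ items | $O(\log p)$ | $\ln n/(\ln\ln n)^{\kappa}$ |
| Spanning tree, matroid base | $\frac12\ln^2r+O(\log r)$ | $\ln^2 n/(\ln\ln n)^{\kappa}$ |

Section 5 explains why the algorithms do not extend to shortest paths or to the extended polytopes of [4].

Our greedy scheme follows those for submodular cover [15], facility location [16] and label spanning trees [8, 9]. What makes it applicable is Lemma 1, which shows that overlapping constraints can be examined separately at a logarithmic loss. The entropy argument in Lemma 3 adapts an idea used for densest subgraphs in [17]; see also [18].

## 2. Matroids and covering problems

We first normalize the data. We may fix $\xi_i=0$ if $d_i=0$, or if $i$ appears in a constraint with $b_j=0$. After rescaling the variables and constraints, we can then assume that $d$ and $b$ are vectors of ones. For $x\in\mathbb R^n_+$, linear programming duality gives

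$$F(x):=c^Tx+\max_{\xi\in\mathcal U_{knap}}\xi^Tx=c^Tx+\min_{\theta\ge0}\Big\{\sum_{j\in S}\theta_j+\sum_{i\in N}\overline\xi_i\max\Big(0,\,x_i-\sum_{j\in S}a_{ji}\theta_j\Big)\Big\}.\tag{1}$$

The function $F$ is monotone, positively homogeneous and subadditive. We identify sets with their incidence vectors and write $w(J)=\sum_{i\in J}w_i$. We denote the optimal robust cost by $Z^*$ and put $H_t=1+\frac12+\dots+\frac1t$.

Let $F_j\ge F$ be the robust cost obtained by keeping only constraint $j$ and the bounds. The case $s=1$ of the argument in [4] gives

$$F_j(J)=\min_{\theta\in\Theta_j}\big\{\theta+w^{j,\theta}(J)\big\},\qquad w^{j,\theta}_i=c_i+\overline\xi_i\max(0,1-a_{ji}\theta),\tag{2}$$

where $\Theta_j=\{0\}\cup\{1/a_{ji}:a_{ji}>0\}$ contains the breakpoints of the dual objective.

Let $g:2^N\to\mathbb Z_+$ be monotone and submodular, given by a value oracle, with $g(\emptyset)=0$ and $g(N)=r$. The solutions of the associated *covering problem* are the sets $I$ with $g(I)=r$. Set cover is one example. If $g$ is the rank function of a matroid, the minimal solutions are its bases.

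Write $g_I(J)=g(I\cup J)-g(I)$. The *nominal greedy algorithm* for costs $w$, started from $I$, repeatedly adds an item of least cost per unit of marginal gain, among those with positive gain.

---

**Algorithm 1:** Approximation algorithm for robust covering

1. Let $I=\emptyset$.
2. **While** $g(I)<r$:
   - **for each** $j\in S$ and $\theta\in\Theta_j$, run the nominal greedy algorithm from $I$ with costs $w^{j,\theta}$;
   - among the non-empty prefixes $J$ of all these runs, choose one minimizing $(\theta+w^{j,\theta}(J))/g_I(J)$;
   - replace $I$ by $I\cup J$.
3. **Return** $I$.

---

**Theorem 2.** *Algorithm 1 runs in polynomial time and returns a solution of robust cost at most $\alpha\rho_rZ^*$, where*

$$\rho_r=\sum_{t=1}^r\frac{H_t+1}{t}=\tfrac12\ln^2r+O(\log r).$$

*Here $\alpha=1$ if $g$ is a matroid rank function, in which case the solution is a base, and $\alpha=e/(e-1)$ in general.*

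The proof relies on two lemmas. The first says that either one scenario makes all the items of a set expensive, or a single constraint makes some subset cheap.

**Lemma 1.** *Consider $R\subseteq N$, positive integer weights $m_i$ for $i\in R$, and $\tau>0$. Let $R_j=\{i\in R:c_i<\tau m_i,\ a_{ji}>0\}$, and let $t$ be a positive integer with $m(R_j)\le t$ for each $j\in S$. At least one of the following holds:*

*(a) some $\xi\in\mathcal U_{knap}$ satisfies $c_i+\xi_i\ge\tau m_i$ for each $i\in R$;*

*(b) there are $j\in S$ and a non-empty $J\subseteq R$, which is a singleton or a subset of $R_j$, such that $F_j(J)\le(H_t+1)\,\tau\, m(J)$.*

*If (a) fails, such a set $J$ can be found in polynomial time.*

*Proof.* Put $\xi_i=\max(0,\tau m_i-c_i)$ on $R$ and $\xi_i=0$ elsewhere. If $\xi\in\mathcal U_{knap}$, then (a) holds. If $\xi_i>\overline\xi_i$ for some $i$, then $c_i+\overline\xi_i<\tau m_i$, and $J=\{i\}$ satisfies (b).

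Otherwise $\xi$ violates some constraint $j$. Number the items of $R_j$ as $1,2,\dots$ by non-increasing $a_{ji}$, and let $M_i=m_1+\dots+m_i$. We have

$$\sum_{i\in R_j}\tau a_{ji}m_i>1\qquad\text{and}\qquad\sum_{i\in R_j}\frac{m_i}{M_i}\le H_t.$$

Hence some $i$ satisfies $\tau a_{ji}M_iH_t>1$. Constraint $j$ limits the total deviation of $J=\{1,\dots,i\}$ to $1/a_{ji}<H_t\tau M_i$. Since $c(J)\le\tau M_i$, this set satisfies (b). $\square$

**Lemma 2.** *Let $w\ge0$, $\theta\ge0$ and $g_I(J^*)>0$. Some non-empty prefix $J$ of the nominal greedy run from $I$ satisfies*

$$\frac{\theta+w(J)}{g_I(J)}\le\alpha\,\frac{\theta+w(J^*)}{g_I(J^*)}.$$

*Proof.* Let $y^*=g_I(J^*)$. For a matroid, the first $y^*$ items of the run form a cheapest set of gain $y^*$, which proves the claim.

In general, let $W(y)$ interpolate linearly the costs of the prefixes as a function of their gains. By submodularity, its slope at $y<y^*$ is at most $w(J^*)/(y^*-y)$. Integration gives $W((1-1/e)y^*)\le w(J^*)$. The function $(\theta+W(y))/y$ is monotone on each linear piece of $W$ and non-increasing on the first. Its minimum is therefore attained at a non-empty prefix. $\square$

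*Proof of Theorem 2.* There are at most $n$ iterations, each with at most $s(n+1)$ greedy runs. For a matroid, $I$ remains independent because each added item has positive gain.

Consider an iteration with $t=r-g(I)$. Add the items of an optimal solution to $I$ in any order, and let $m_i$ be their marginal gains. Let $R$ contain those with $m_i>0$. Then $m(R)=t$, and submodularity gives $g_I(J)\ge m(J)$ for each $J\subseteq R$.

Since $F(R)\le Z^*$, case (a) of Lemma 1 is impossible for $\tau>Z^*/t$. Letting $\tau$ decrease to $Z^*/t$, we find $j$ and $J^*$ such that $F_j(J^*)/g_I(J^*)\le(H_t+1)Z^*/t$. By (2) and Lemma 2, the set $J$ chosen by the algorithm satisfies

$$F(J)\le\alpha Z^*\,g_I(J)\,\frac{H_t+1}{t}\le\alpha Z^*\sum_{v=t-g_I(J)+1}^{t}\frac{H_v+1}{v},$$

because $(H_v+1)/v$ is decreasing. We conclude by summing over the iterations and using the subadditivity of $F$. $\square$

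## 3. Selection

One logarithm in Theorem 2 comes from Lemma 1, and the other from the decrease of $t$ along the iterations. For selection, a linear relaxation lets us avoid the second.

**Theorem 3.** *Robust selection of $p$ items under $\mathcal U_{knap}$ admits a polynomial-time $(20H_p+28)$-approximation algorithm.*

*Proof.* If Algorithm 1 returns cost zero, we are done. Otherwise, repeatedly halving that cost gives $O(1+\log\rho_p)$ candidates, one of which satisfies $Z^*\le Z\le2Z^*$. We try all of them and keep the best solution found. It suffices to obtain cost $(10H_p+14)Z$ for this candidate $Z$.

Let $\tilde a$ be obtained from $a$ by setting to zero each coefficient smaller than $1/(2Z)$, and let $\tilde F\ge F$ be the resulting robust cost. Take an optimal solution $I^*$ and a minimizer $\theta$ in (1) for $I^*$. Since $\sum_j\theta_j\le Z$, the deleted coefficients contribute at most $1/2$ to $\sum_ja_{ji}\theta_j$. Therefore

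$$1-\sum_j\tilde a_{ji}(2\theta_j)\le2\Big(1-\sum_ja_{ji}\theta_j\Big),$$

and the dual vector $2\theta$ shows that $\tilde F(I^*)\le2Z$. By linear programming, we can thus find $x\in[0,1]^n$ with $x(N)=p$ and $\tilde F(x)\le2Z$.

We first select $I_0=\{i:x_i\ge1/2\}$, whose cost is at most $\tilde F(2x)\le4Z$. Surplus items can always be discarded, so assume that $p'=p-|I_0|>0$. Let $\tau=5Z/p'$.

Suppose that, for some $j$, there are $p'$ items outside $I_0$ with $c_i<\tau$ and $\tilde a_{ji}>0$. These items complete the solution at an additional cost of at most $5Z+2Z$.

Otherwise, we apply Lemma 1 repeatedly to the matrix $\tilde a$, with unit weights, $t=p'$, and $R$ the set of unselected items. Initially $x(R)\ge p'$, and each selected item decreases $x(R)$ by less than $1/2$. Hence $x(R)\ge p'/2$ until $p'$ items have been added. Case (a) would give $\tilde F(x)\ge\tau p'/2>2Z$, so we obtain a set $J$ as in (b) and select it.

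Each such set has at most $p'$ items, so fewer than $2p'$ items are added altogether. Their cost is at most $2p'(H_p+1)\tau=10(H_p+1)Z$. $\square$

## 4. Hardness of approximation

The randomized ETH states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\eta v})$.

**Theorem 4.** *Assume the randomized ETH. There is a constant $\kappa$ such that no randomized polynomial-time algorithm approximates $CO_d(\mathcal U_{knap})$, with probability at least $2/3$, within*

*(i) $\ln n/(\ln\ln n)^\kappa$ for selection;*

*(ii) $\ln^2n/(\ln\ln n)^\kappa$ for set cover, or for spanning trees in simple planar graphs.*

*Both statements hold with $c=0$.*

We use two known results. The first combines the sparsification lemma [19] with Dinur's PCP theorem of quasi-linear size [20].

**Fact 1.** *Under the randomized ETH, there are constants $\epsilon\in(0,1)$ and $\kappa_1\ge1$ with the following property. No bounded-error algorithm running in time $\exp(O(k/\ln^{\kappa_1}k))$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment satisfies at most $(1-\epsilon)k$ clauses.*

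We call formulas of the second kind *far from satisfiable*. The second result is the logarithmic hardness of set cover [21, 22], applied to a formula padded to length $M$.

**Fact 2.** *There are constants $\kappa_2,\kappa_3>0$ with the following property. Given a 3-CNF formula and a large enough integer $M$ exceeding its length, one can build in time polynomial in $M$ a positive integer $q$ and a feasible set cover instance with at most $M^{\kappa_2}$ sets and elements. If the formula is satisfiable, there is a cover with at most $q$ sets. Otherwise every cover has at least $\kappa_3q\ln M$ sets.*

Our construction arranges the items in many levels, and each knapsack constraint has the same total coefficient on every level. A satisfying assignment yields dual multipliers that pay for all the levels at once. If the formula is far from satisfiable, each multiplier can pay for essentially one level.

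### 4.1. Independent sequences

Fix a formula with $k$ clauses of three literals each. Let $G$ be the graph whose vertex set $V$ consists of the $3k$ literal occurrences. Two occurrences are adjacent if they belong to the same clause or are opposite literals. A satisfying assignment gives an independent set with one vertex in each clause. If the formula is far from satisfiable, every independent set has at most $(1-\epsilon)k$ vertices.

Throughout, $k$ is large and $\ell$ is an integer with $k^{3/4}\le\ell\le k$. Let $S\subseteq V^{2\ell}$ contain the sequences with no two adjacent entries; repetitions are allowed. This set will index the knapsack constraints. A *random half* of $\beta\in S$ is obtained by permuting its entries uniformly at random and keeping the first $\ell$.

An independent set of size $k$ gives $k^{2\ell}$ sequences whose halves all lie in a set of size $k^\ell$. The next lemma shows that this is far from possible in the other case.

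**Lemma 3.** *There is $\gamma\in(0,1)$, depending only on $\epsilon$, with the following property. Suppose that the formula is far from satisfiable, and let $A\subseteq V^\ell$ with $|A|\le k^{\ell+3}$. Then at most $k^{2\ell}\exp(-\gamma\ell^2/k)$ sequences of $S$ have their random half in $A$ with probability at least $k^{-2}$.*

*Proof.* Let $S'$ be the set of these sequences, assumed non-empty, and let $(X_1,\dots,X_{2\ell})$ be uniform on $S'$. These variables are exchangeable because $S'$ is invariant under permutations. We write $\operatorname{Ent}$ for entropy in natural logarithms.

*Step 1: the first half has small entropy.* Fix $\beta\in S'$ and let $\Phi$ be the Hamming distance from its random half to $A$. A transposition changes $\Phi$ by at most 2. Azuma's inequality for random permutations (see [23]) gives

$$\Pr[|\Phi-\mathbb E\Phi|\ge u]\le2\exp(-u^2/(16\ell)).$$

The right-hand side equals $k^{-3}$ for $u=4\sqrt{\ell\ln(2k^3)}$. Since $\Pr[\Phi=0]\ge k^{-2}$, we obtain $\mathbb E\Phi<u$, and then $\Pr[\Phi\ge2u]\le k^{-3}$.

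At most $|A|(3k\ell)^{2u}$ sequences are within distance $2u$ of $A$, and $(X_1,\dots,X_\ell)$ is one of them with probability at least $1-k^{-3}$. Hence

$$\operatorname{Ent}(X_1,\dots,X_\ell)\le\ln2+\ln|A|+2u\ln(3k\ell)+k^{-3}\ell\ln(3k)\le\ell\ln k+\Delta,\tag{3}$$

where $0\le\Delta=O(\sqrt\ell\,\ln^{3/2}k)=o(\ell^2/k)$.

*Step 2: conditional entropies decrease.* Let $z_j=\operatorname{Ent}(X_j\mid X_1,\dots,X_{j-1})-\ln k$. By exchangeability, $z_j-z_{j+1}$ is the mutual information of $X_j$ and $X_{j+1}$ given the preceding variables. In particular, it is non-negative. Put $\zeta=\epsilon/(24\ln(12/\epsilon))$ and $\omega=\epsilon^2\zeta^2/64$. We claim that

$$z_j\ge-\epsilon/16\quad\Longrightarrow\quad z_j-z_{j+1}\ge\omega/k.\tag{4}$$

Condition on a value of $(X_1,\dots,X_{j-1})$. Let $\mu$ be the common conditional law of $X_j$ and $X_{j+1}$, and let $W=\{v:\mu(v)\ge\zeta/k\}$. Call the value *wide* if $|W|\ge(1-\epsilon/2)k$.

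For a wide value, a maximal matching of $G[W]$ covers at least $\epsilon k/2$ vertices, because the uncovered ones are independent. Two independent samples from $\mu$ are thus adjacent with probability at least $\epsilon\zeta^2/(2k)$, whereas $X_j$ and $X_{j+1}$ are never adjacent. Their mutual information is the relative entropy of their joint law with respect to $\mu\otimes\mu$. It is therefore at least

$$-\ln\big(1-\epsilon\zeta^2/(2k)\big)\ge\epsilon\zeta^2/(2k).$$

For any other value, put $y_v=1$ on $W$ and $y_v=\epsilon/12$ elsewhere. Then $y(V)\le(1-\epsilon/4)k$ and $\mu(V\setminus W)\le3\zeta$. Gibbs' inequality gives

$$\operatorname{Ent}(\mu)\le\ln y(V)+\sum_v\mu(v)\ln\frac1{y_v}\le\ln k-\frac\epsilon4+3\zeta\ln\frac{12}\epsilon=\ln k-\frac\epsilon8.$$

Let $\pi$ be the probability of a wide value. Since $\operatorname{Ent}(\mu)\le\ln(3k)$ in all cases, we have $z_j\le-\epsilon/8+2\pi$. The premise of (4) thus implies $\pi\ge\epsilon/32$, and (4) follows.

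*Step 3: summation.* By (3) and monotonicity, $z_\ell\le\Delta/\ell$. We show by induction that $z_{\ell+i}\le\Delta/\ell-i\omega/k$ for $0\le i\le\ell$. If $z_{\ell+i}\ge-\epsilon/16$, the induction step follows from (4). Otherwise $z_{\ell+i+1}<-\epsilon/16\le-(i+1)\omega/k$, since $i+1\le k$. Consequently

$$\ln|S'|-2\ell\ln k=\sum_{j=1}^{2\ell}z_j\le2\Delta-\frac{\omega\ell^2}{2k},$$

and the lemma holds with $\gamma=\omega/4$. $\square$

### 4.2. The uncertainty polytope

Define

$$K=k^{2\ell},\qquad\delta=\exp\Big(-\frac{\gamma\ell^2}{2k}\Big),\qquad D=k^3,\qquad L=\Big\lfloor\frac{\ln(1/\delta)}{\ln D}\Big\rfloor.$$

Thus $1\le L\le k$ and $D^L\le1/\delta$, and the bound in Lemma 3 equals $\delta^2K$.

The items are the triples $(t,\sigma,m)$, where $t\in\{1,\dots,L\}$ is the *level*, $\sigma\in V^\ell$, and $m\in\{1,\dots,k^\ell\}$ numbers the copies of $\sigma$. The *class* of an item is determined by $t$, $m$, and the sequence of clauses containing the entries of $\sigma$. There are $LK$ classes. Both $n$ and $s$ are at most $k^{3\ell}\le2^\Lambda$, where $\Lambda=3k\log_2k$.

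For each level $t$, each $\beta\in S$ draws $D^t$ items $(t,\sigma,m)$, where $\sigma$ is a random half of $\beta$ and $m$ is uniform. All draws are independent. For an item $i$ of level $t$, we set

$$a_{\beta i}=2D^{-t}\times(\text{number of times that $\beta$ draws $i$}).$$

We take $c=0$, and all the entries of $b$, $d$ and $\overline\xi$ equal to 1.

We use two Chernoff bounds [24]. A sum of independent Bernoulli variables with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. It reaches a value $u\ge6\nu$ with probability at most $2^{-u}$.

**Lemma 4.** *If the formula is satisfiable, then with probability $1-o(1)$ there are a set $T^*$ with one item in each class and a vector $\theta\ge0$ such that $\sum_\beta\theta_\beta=K$ and $\sum_\beta a_{\beta i}\theta_\beta\ge1$ for each $i\in T^*$. In particular, $F(T^*)\le K$.*

*Proof.* Let $W$ be an independent set with one vertex in each clause. Let $T^*$ contain the items with $\sigma\in W^\ell$, and let $\theta$ be the incidence vector of $W^{2\ell}\subseteq S$.

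A random half of a uniform element of $W^{2\ell}$ is uniform on $W^\ell$. An item of $T^*$ of level $t$ is therefore drawn $D^t$ times in expectation by the sequences of $W^{2\ell}$. Except with probability $ne^{-D/8}=o(1)$, every such item is drawn at least $D^t/2$ times by these sequences. The last statement follows from (1). $\square$

**Lemma 5.** *If the formula is far from satisfiable, then with probability $1-o(1)$ every set $T$ of at most $LK$ items satisfies $F(T)\ge|T|/8-\delta K$.*

*Proof.* Let $T_t$ be a set of at most $LK$ items of level $t$. Call $\beta$ *heavy* for $T_t$ if at least $D^t/L$ of its draws belong to $T_t$. We first show that, with probability $1-o(1)$, all such sets at all levels satisfy

$$|\{\beta:\beta\text{ is heavy for }T_t\}|\le\delta^2K+6L\Lambda|T_t|/D^t.\tag{5}$$

Fix $T_t$ of size $z\ge1$. Call $\beta$ *exceptional* if a single draw of level $t$ falls in $T_t$ with probability larger than $1/(6L)$. This property does not depend on the outcome of the draws.

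Let $A$ contain the sequences $\sigma$ with at least $k^\ell/(12L)$ copies in $T_t$. Then $|A|\le12L^2k^\ell\le k^{\ell+3}$. The random half of an exceptional sequence belongs to $A$ with probability at least $1/(12L)\ge k^{-2}$. By Lemma 3, at most $\delta^2K$ sequences are exceptional.

The other sequences are heavy independently, each with probability at most $2^{-D^t/L}$. Let $Q=\lceil6L\Lambda z/D^t\rceil$. Since $D^t/L\ge k^2\ge2\Lambda$, the probability that at least $Q$ of them are heavy is at most

$$2^{\Lambda Q}\,2^{-QD^t/L}\le2^{-QD^t/(2L)}\le2^{-3\Lambda z}.$$

There are at most $2^{\Lambda z}$ sets of $z$ items, so a union bound proves (5).

Assume now that (5) holds, and split $T$ into its levels $T_1,\dots,T_L$. For each $t$ and each $\beta$ that is heavy for $T_t$, delete from $T$ all the items drawn by $\beta$ at levels below $t$. There are at most $2D^{t-1}$ of them. The total number of deleted items is at most

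$$\sum_{t=1}^L2D^{t-1}\delta^2K+\frac{12L\Lambda}{D}|T|\le\delta K+\frac{|T|}2.$$

Let $T'$ be the remaining set, and consider $\sum_{i\in T'}a_{\beta i}$ for a fixed $\beta$. The highest level at which $\beta$ is heavy, if there is one, contributes at most 2, and the levels below it contribute nothing. Every other level contributes at most $2/L$. The sum is therefore at most 4.

Hence the vector equal to $1/4$ on $T'$ and to zero elsewhere belongs to $\mathcal U_{knap}$. We obtain $F(T)\ge|T'|/4\ge|T|/8-\delta K$. $\square$

### 4.3. Proof of Theorem 4

Take $\ell=\lceil k/\ln^{\kappa_1+1}k\rceil$. Both instances below have $n$ items with $\ln n=\Theta(\ell\ln k)$, and they are built in time $\exp(O(k/\ln^{\kappa_1}k))$. For both,

$$L=\Theta\Big(\frac{\ln n}{(\ln\ln n)^{\kappa_1+3}}\Big),\qquad\ln\frac1\delta=\Theta\Big(\frac{\ln n}{(\ln\ln n)^{\kappa_1+2}}\Big).\tag{6}$$

The cost of a solution can be computed by linear programming. By Fact 1, it thus suffices to exhibit the required gaps between the optimal costs. We assume that the events of Lemmas 4 and 5 occur.

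*Selection.* Take $p=LK$. The optimal cost is at most $K$ if the formula is satisfiable, and at least $(L/8-1)K$ if it is far from satisfiable. With (6), this proves (i).

*Set cover.* Apply Fact 2 to the same formula with $M=\lfloor\delta^{-1/\kappa_2}\rfloor$. We obtain a ground set $Y$ and a family $\mathcal C$, both of size at most $1/\delta$.

Create an item $(C,y,i)$ for each $C\in\mathcal C$, each $y\in C$ and each item $i$ of Section 4.2. Create a constraint $(C,\beta)$ for each $C\in\mathcal C$ and $\beta\in S$. Its coefficient is $a_{\beta i}$ on each item $(C,y,i)$, and zero on the items of the other sets. As before, $c=0$ and the other data equal 1.

The *group* of $(C,y,i)$ is the pair formed by $y$ and the class of $i$. A solution must contain an item from every group. This is a set cover problem in which each item covers one group.

Suppose that the formula is satisfiable, and take a cover of $Y$ by at most $q$ sets. For each $y$, choose a set $C\ni y$ of this cover and select the items $(C,y,i)$ with $i\in T^*$. Using the vector $\theta$ of Lemma 4 for each set of the cover, we see from (1) that the cost is at most $qK$.

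Suppose that the formula is far from satisfiable, and consider any solution. For each $C$, form a set $T_C$ by retaining from each class one item $i$ such that some $(C,y,i)$ is selected, whenever there is one. Then $|T_C|\le LK$. For a fixed class, the sets $C$ that retain an item cover $Y$. Hence

$$\sum_{C\in\mathcal C}|T_C|\ge LK\,\kappa_3q\ln M.$$

Apply Lemma 5 to each $T_C$, and place the resulting deviation of each $i\in T_C$ on one selected item $(C,y,i)$. The constraints of different sets $C$ involve disjoint items, so these deviations form a feasible scenario. The cost of the solution is at least

$$\sum_{C\in\mathcal C}\Big(\frac{|T_C|}8-\delta K\Big)\ge qK\Big(\frac{\kappa_3L\ln M}{8}-1\Big).$$

By (6), the gap is $\Omega(\ln^2n/(\ln\ln n)^{2\kappa_1+5})$.

*Spanning trees.* Introduce a root, a vertex for each group, and a vertex for each item of the preceding instance. Join each item to the root by an edge with zero cost and no deviation. Join it to its group by an edge carrying the data of the item. The graph is simple and planar.

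Every spanning tree contains an item edge for each group. Conversely, one item edge per group, together with all the root edges, forms a spanning tree. The optimal cost is thus unchanged, and the theorem holds with $\kappa=2\kappa_1+6$. $\square$

Our bounds also apply to the problem studied in [14].

**Corollary 1.** *Given $a\ge0$ and $b>0$, consider the minimization of $b^T\theta$ over the vectors $\theta\ge0$ that satisfy at least $p$ of the $n$ inequalities $\sum_ja_{ji}\theta_j\ge1$. This problem admits a polynomial-time $O(\log p)$-approximation algorithm. Under the randomized ETH, it admits none with ratio $\ln n/(\ln\ln n)^\kappa$.*

*Proof.* Discard the inequalities whose coefficients are all zero. By duality, the problem is then robust selection with $c=0$ and redundant upper bounds, so Theorem 3 applies. For the lower bound, the vector $\theta$ of Lemma 4 is feasible for $p=LK$. By (1), any feasible $\theta$ costs at least $F(T)$ for some set $T$ of $p$ items, and Lemma 5 applies. $\square$

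## 5. Paths and extended knapsack uncertainty

We show here, using known hardness results, that both structural assumptions of Section 2 matter.

Consider first the nominal problem. Let $c=0$, and let the constraints be $\sum_{i\in N_j}\xi_i\le1$ for a partition of $N$ into sets $N_j$, with unit bounds. Then $F(I)$ counts the parts that $I$ meets. For shortest paths we obtain the minimum label path problem, which has no polylogarithmic approximation unless $\mathcal P=\mathcal{NP}$ [9].

Consider next the extended model of [4, Section 3]. The knapsack constraints there bear on auxiliary variables, and the deviation of each item is a non-negative combination of its own auxiliary variables. For constant $s$, Theorem 1 carries over to this model. For unbounded $s$, Theorem 3 does not.

**Proposition 1.** *Under the ETH, robust selection with extended knapsack uncertainty has no polynomial-time polylogarithmic approximation, even with two auxiliary variables per item.*

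*Proof.* Let the items be the edges of a graph with $\nu$ vertices, and let $c=0$. Give edge $e=\{u,v\}$ the deviation $\eta_{eu}+\eta_{ev}$, where $0\le\eta\le1$, and impose $\sum_{e\ni v}\eta_{ev}\le1$ for each vertex $v$. The robust cost of a set of edges is its number of endpoints.

Manurangsi [18] proved that, under the ETH, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $\lambda=\nu^{-1/(\log\log\nu)^{\kappa_4}}$, for a constant $\kappa_4$. Take $p=\binom k2$. In the first case, the optimal cost is $k$. In the second, averaging shows that $k'\ge k$ vertices span at most $\lambda\binom{k'}2$ edges, so the optimal cost is at least $(k-1)/\sqrt\lambda$. $\square$

## 6. Conclusion

For matroid and covering problems with non-negative costs, an arbitrary number of knapsack constraints can be handled at a polylogarithmic loss by examining them one at a time. Under the randomized ETH, this loss is optimal for spanning trees and set cover up to a power of $\log\log n$, and the same holds for the smaller loss obtained for selection.

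Several questions remain. We do not know whether the powers of $\log\log n$ can be removed, or whether the lower bounds follow from $\mathcal P\ne\mathcal{NP}$. Since our two thresholds are reached by uniform and by partition matroids, it would also be interesting to characterize the classes of matroids that admit a single logarithm.
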